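# Identifying the Hamiltonian of a hidden finite bath takes quadratic evolution time, up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ qubits coupled through $s$ unknown Pauli strings to a closed bath of dimension at most $D$, which can be neither controlled nor measured. We assume a Hamiltonian of bounded norm, fast control of the system and of ancillas, and the same unknown bath state at the start of every run. Our algorithm returns a Hamiltonian and a state, on a bath no larger than the true one, that predict every experiment of duration $T$ within error $\epsilon$. It uses $\mathrm{poly}(D,s,1/\epsilon,\log T)$ runs, total evolution time $T^2\,\mathrm{poly}(D,s,1/\epsilon,\log T)$, and polynomial classical time. No gap, controllability or genericity assumption is made. The exponent $2$ is optimal: a single two-level defect already requires time $\Omega(T^2)$, so the Heisenberg limit cannot be reached in general. A power of $D$ is also unavoidable, even when the couplings are sparse in the Pauli basis of a spin bath.

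## I. Introduction

A quantum device usually interacts with degrees of freedom that cannot be addressed, such as nuclear spins or two-level defects. These retain a memory of earlier control pulses. Their effect is described by a process tensor [2], whose size grows exponentially with the number of time steps. A Hamiltonian for system and bath is a much shorter description. Shabani, Mohseni, Lloyd, Kosut and Rabitz [1] proposed to estimate it from system observables by compressed sensing. They treated a finite bath with known free dynamics, to first order in a sparse coupling, and did not establish a recovery guarantee for that measurement map.

A general solution has to overcome three obstacles.

1. Some bath states are reached only through arbitrarily weak couplings, so the inversion can be arbitrarily ill conditioned.
2. Short experiments are statistically inefficient, while long ones depend very nonlinearly on the Hamiltonian. The free evolution of the bath cannot simply be stopped or reversed.
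3. A model that fits the data may have many more levels than the real bath, and bounding its dimension is a nonconvex constraint.

When every qubit is accessible, sparse Hamiltonians can be learned at the Heisenberg limit [3–6]. Predictions up to time $T$ then cost a total evolution time nearly linear in $T$. For partial access, identifiability was studied in Refs. [7, 8], and the asymptotic statistics of primitive quantum Markov chains in Ref. [9]. Chen, Cotler and Huang [10] gave an efficient single-probe algorithm for generic lattice models with translation and rotation symmetry. Other recent work treats local probes of lattices [11], infinite-temperature baths [12] and Gaussian environments [13].

Closest to our problem are Refs. [14–16]. Luchnikov *et al.* [14] and Guo [15] reconstruct finite environments, but obtain a time-independent model by numerical fitting, without a worst-case error bound. Fanizza *et al.* [16] prove bounds for the spectral reconstruction of finitely correlated states. These depend on a smallest singular value, and the reconstructed model need not be physical.

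Here we determine, up to logarithms, how the cost of identifying a finite closed bath grows with $T$. The upper bound holds for every bath of bounded dimension and for an unknown sparsity pattern. The returned operators approximate a block of the true ones, up to a change of basis and unobservable energy offsets.

## II. System-bath dynamical equations

Let

$$
H=I\otimes B_0+\sum_{p=1}^{s}S_p\otimes B_p,\qquad \|H\|\le 1. \tag{1}
$$

The $S_p$ are distinct, unknown, nonidentity Pauli strings on $n$ qubits. The $B_p$ are unknown Hermitian operators on a bath of dimension $D_0\le D$. The system Hamiltonian is included through the identity components of the $B_p$. Only $n$, $s$ and $D$ are known. Every *run* starts with the bath in the same unknown state $\rho$, uncorrelated with the system.

An *experiment of duration $T$* alternates evolution under $H$, for total time at most $T$, with arbitrary instantaneous channels on the system and a finite quantum memory. It ends with a two-outcome measurement on the system and memory. For two models with possibly different baths, let

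$$
d_T\big((H,\rho),(\hat H,\hat\rho)\big)
$$

be the supremum over these experiments of the difference in outcome probability. This is the continuous-time form of the strategy distance [20].

We write $O_*(x)$ for a quantity bounded by $(2Ds/\epsilon)^c x$, with $c$ an absolute constant. "With high probability" means with failure probability at most $\epsilon/20$. Norms are defined in Appendix A.

Our control primitive is random decoupling [21, 3]. In each time slice of length $\tau$, conjugate the evolution by a fresh random unitary $Q$. The resulting channel agrees to first order with evolution under $\mathbb E\,Q^\dagger HQ$. The diamond-norm error is at most $4\tau^2$ per slice, hence $4t\tau$ over total time $t$. We choose $\tau$ to make this at most $\epsilon/20$ for the entire algorithm, and treat decoupling as exact from now on.

Fix a list $S_1,\dots,S_{m-1}$ of nonidentity strings, with $B_a=0$ for a string absent from $H$. If $Q$ is uniform over the Pauli strings commuting with $S_a$, only $I\otimes B_0+S_a\otimes B_a$ survives. With the system in a $+1$ product eigenstate of $S_a$, the bath then evolves under $G_a=B_0+B_a$. If $Q$ is uniform over all strings, the bath evolves under $G_0=B_0$. In both cases $\|G_a\|\le1$.

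For a word $w=a_1\cdots a_t$ with letters in $\{0,\dots,m-1\}$, put

$$
U_a=e^{-iG_a/4},\qquad U_w=U_{a_1}\cdots U_{a_t}.
$$

Controlling the preparations and pulses by one ancilla qubit, and undoing each preparation after its step, gives a Ramsey experiment. It estimates

$$
\operatorname{tr}(\rho\,U_{w'}^\dagger U_w),\qquad |w|=|w'|, \tag{2}
$$

within $\xi$, with failure probability $p$, from $O(\xi^{-2}\log(2/p))$ runs of duration $|w|/4$.

Any Hermitian tuple $A=(A_0,\dots,A_{m-1})$ defines a Hamiltonian

$$
H(A)=I\otimes A_0+\sum_{a\ge1}S_a\otimes(A_a-A_0).
$$

In particular, $H(G)$ is $H$ with the unlisted terms removed.

## III. Hamiltonian estimation with a hidden bath

The algorithm has five steps, proved in Appendices C–G. Three of them use the same fact: random driving for about $T^2$ steps populates a subspace that nearly contains the initial state and is nearly invariant for time $T$ (Appendix B).

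The first step finds the relevant strings. It uses $n$ ancilla qubits and Bell measurements.

**Proposition 1.** *With high probability, $O_*(1)$ runs of expected duration $O_*(T^2)$ produce a list with $m=O(s\log(2s/\epsilon))$ and $d_T((H,\rho),(H(G),\rho))\le\epsilon/4$.*

All later experiments have the form (2) and can be chosen nonadaptively.

Equation (2) compares only words of equal length. To remove this restriction, we work in the Hilbert space $\mathcal H$ of $D_0\times D_0$ matrices, of dimension at most $N=D^2$, with the unitaries

$$
\mathcal U_a(X)=U_aXU_0^\dagger=e^{-i\mathcal G_a/4}(X),\qquad \mathcal G_a(X)=G_aX-XG_0 .
$$

Let $\mu_q$ be the distribution of a word with independent uniform letters and length uniform in $\{0,\dots,q\}$.

**Proposition 2.** *Let $k$ be a power of two and $0<\nu<1/2$. There is a number $b=\mathrm{poly}(D,1/\nu,1/\epsilon,\log 2k)$ with the following property. With high probability, $b$ runs of expected duration at most $bk$ fix a known $r\le N$, an unknown state $\bar\rho$ with $\rho\le D\bar\rho$, and an unknown isometry $V:\mathbb C^r\to\mathcal H$, such that*

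$$
\|(I-VV^\dagger)\bar\rho^{1/2}\|_F\le\nu,\qquad \|(I-VV^\dagger)\mathcal U_wV\|_{\rm rms}\le\nu \tag{3}
$$

*for $w\sim\mu_q$ and each $q=1,2,4,\dots,k$. For any $|w|\le k$, a further $b\log(2/p)$ such runs estimate $V^\dagger\mathcal U_wV$ within Frobenius error $\nu$, with failure probability $p$.*

The accuracy $\nu$ will not depend on $T$. Precision is gained by repeatedly doubling the word length, as in long-sequence gate set tomography [23]. We prove that one constrained least-squares fit per doubling suffices.

**Proposition 3.** *There is $\nu_0$ with $1/\nu_0=O_*(1)$ such that the following holds for $\nu\le\nu_0$. From the estimates for $\mathrm{poly}(D,s,1/\nu,1/\epsilon,\log 2k)$ random words, one computes with high probability Hermitian $r\times r$ matrices $A_a$ with $\|A_a\|\le4$. The unitaries $\hat U_a=e^{-iA_a/4}$ satisfy*

$$
\|\mathcal U_wV-V\hat U_w\|_{\rm rms}\le30\nu \tag{4}
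$$

*for uniform words of each length $t\le k$. Moreover, some isometry $W$ satisfies, for all $a$,*

$$
\|\mathcal G_aW-WA_a\|_F=O_*(k^{-1/2}). \tag{5}
$$

Next we fit the initial state and pass from random experiments to all experiments.

**Proposition 4.** *There are choices $\nu\le\nu_0$ and $k_0$, with $1/\nu=O_*(1)$ and $k_0=O_*(T^2)$, such that the following holds for $k\ge k_0$. With high probability, $O_*(1)$ further runs of expected duration $O_*(T^2)$ give a state $\sigma$ with $d_T((H(G),\rho),(H(A),\sigma))\le\epsilon/4$.*

This model can have dimension $D_0^2$. The last step, which is purely classical, removes the excess.

**Proposition 5.** *Given $(A,\sigma)$ and the promise (5), a randomized polynomial-time computation returns with high probability a tuple $\hat G$ and a state $\hat\rho$, of dimension at most $D_0$, such that*

$$
d_T\big((H(A),\sigma),(H(\hat G),\hat\rho)\big)=O_*(Tk^{-1/2}).
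$$

*There are also an isometry $\iota$ and a Hermitian $\Lambda$ commuting with every $\hat G_a$ such that $\|G_a\iota-\iota(\hat G_a+\Lambda)\|=O_*(k^{-1/2})$ for all $a$.*

## IV. Algorithm efficiency

**Theorem 1.** *Let $T\ge2$ and $0<\epsilon\le1/3$. In the access model of Sec. II, for every Hamiltonian (1) and every $\rho$, the algorithm returns with probability at least $1-\epsilon$ a model*

$$
\hat H=I\otimes\hat B_0+\sum_{p\in\mathcal S}S_p\otimes\hat B_p,\qquad \mathcal S\subseteq\{1,\dots,s\},
$$

*with a state $\hat\rho$, on a bath of dimension at most $D_0$, such that:*

*(i) $d_T((H,\rho),(\hat H,\hat\rho))\le\epsilon$.*

*(ii) For some isometry $\iota$ into the true bath and some Hermitian $\Lambda$ commuting with all returned bath operators $\hat B_0,\hat B_p$,*

$$
\|B_0\iota-\iota(\hat B_0+\Lambda)\|\le\epsilon/T,\qquad \|B_p\iota-\iota\hat B_p\|\le\epsilon/T\quad(p\in\mathcal S).
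$$

*It uses $\mathrm{poly}(D,s,1/\epsilon,\log T)$ runs and total evolution time*

$$
T^2\,\mathrm{poly}(D,s,1/\epsilon,\log T).
$$

*Both bounds are independent of $n$. The gate count and classical time are $\mathrm{poly}(n,D,s,T,1/\epsilon)$.*

*Proof.* Apply Propositions 1–5 with $\nu$ as in Proposition 4. Put $\hat B_0=\hat G_0$ and $\hat B_a=\hat G_a-\hat G_0$. The errors in (ii) are at most a known number $\delta=O_*(k^{-1/2})$.

Delete every coupling term with $\|\hat B_a\|\le\delta$. This removes all listed strings absent from $H$, and changes $d_T$ by at most $m\delta T$. The total error in (i) is therefore $\epsilon/2+O_*(Tk^{-1/2})$. A sufficiently large power of two $k=O_*(T^2)$ gives (i) and (ii).

Abort if the evolution time exceeds $20/\epsilon$ times the bound on its expectation. Markov's inequality and a union bound give the stated success probability. The classical work consists of matrix products, eigendecompositions and convex quadratic programs of polynomial size, and inverse-polynomial numerical accuracy suffices throughout. ∎

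The operator $\Lambda$ shifts the energies of bath sectors that the model never connects. Adding it to $\hat B_0$ changes no experiment on the system.

## V. Limits set by simple baths

In this section a *learner* may act adaptively, reset the bath when it chooses, and keep quantum memory between runs. With probability at least $2/3$, it must output predictions that are within $1/3$ of the truth for every experiment of duration $T$.

We purify the learner. A reset becomes a swap with a fresh bath, controlled by the learner's record. If two models have $d_T=1$, no output is correct for both. The output distributions then differ by at least $1/3$ in total variation, so the purified final vectors differ by at least $1/3$ in norm.

### A. A two-level defect

**Theorem 2.** *For $T\ge4$, every learner needs worst-case total evolution time at least $T^2/360$. This holds already for $n=1$, $D=2$ and $s=2$, with the bath starting in a ground state of $B_0$.*

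*Proof.* Let $g=\pi/(2T)$, $\rho=|0\rangle\langle0|$, and

$$
H_\omega=\omega\,I\otimes|1\rangle\langle1|+\tfrac g2(X\otimes X+Y\otimes Y),\qquad 0\le\omega\le\tfrac12 .
$$

An experimenter who knows $\omega$ can tune the system into resonance with fast phase pulses. An excitation then passes completely into the bath in time $T$. Hence $H_\omega$ has $d_T=1$ from the null model $H=0$.

Let $\psi_\omega$ and $\psi_\varnothing$ be the final vectors of a learner with total time $t$. The overlap $f(\omega)=\langle\psi_\varnothing|\psi_\omega\rangle$ extends to an entire function. For $\operatorname{Im}\omega\le0$ every propagator is a contraction, so $|f|\le1$ there. By the Poisson formula, the average of $f$ over the Cauchy distribution with center $1/4$ and half-width $1/4$ equals $f(\omega_0)$, where $\omega_0=(1-i)/4$.

At $\omega_0$, project all discarded baths onto $|0\rangle$. This does not change $f$. Let $\phi_0,\phi_1$ be the components with the current bath in $|0\rangle,|1\rangle$.

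The component $\phi_1$ decays at rate $1/4$ and is fed at rate at most $g$. The learner's operations and resets cannot increase its norm. Thus $\|\phi_1\|\le4g$ at all times. It follows that $\phi_0$ departs from the null evolution at rate at most $4g^2$, so $|1-f(\omega_0)|\le4g^2t$.

The Cauchy average of $\|\psi_\omega-\psi_\varnothing\|^2$ is therefore at most $8g^2t$. The interval $[0,1/2]$ has probability $1/2$, so some $\omega$ in it has squared distance at most $16g^2t$. This must be at least $1/9$, which gives $t\ge T^2/(36\pi^2)>T^2/360$. ∎

The argument was suggested by Tang and Wright's proof that amplitude amplification needs inverses [17]. Related quadratic bounds for Hamiltonian testing appear in Ref. [18]. The classical analogue behaves differently: a field of strength $g$ and unknown frequency in a fixed band can be detected in time about $g^{-3/2}$ [19].

### B. A sparse spin bath

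Sparsity of the full coupling does not, by itself, make the cost logarithmic in the bath dimension.

**Theorem 3.** *For infinitely many $D$ there is a family of Hamiltonians (1) on a bath of qubits, with a known initial state and $O(\log^5D)$ Pauli terms on system and bath together, for which every learner needs total time at least $\sqrt D/3$. In this family $n=s=O(\log D)$ and $T=O(\log^2D)$.*

*Proof.* Let $\ell+1$ be a power of two. The bath consists of $\ell$ data qubits, a clock with $\ell+1$ levels, and a counter modulo $\ell+1$, all starting at zero. Thus $D=2^\ell(\ell+1)^2$.

For $x\in\{0,1\}^\ell$, let $g_j$ increment the counter if data bit $j$ equals $x_j$. Put $n=2\ell+1$, $S_p=Z_p$, $B_0=0$, and, for $1\le j\le\ell$,

$$
\begin{aligned}
nB_j&=X_j\,|0\rangle\langle0|_{\rm clock},\\
nB_{\ell+j}&=g_j\,|j\rangle\langle j-1|_{\rm clock}+\text{h.c.},\\
nB_n&=|\ell\rangle\langle\ell|_{\rm clock}\,|\ell\rangle\langle\ell|_{\rm counter}.
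\end{aligned}
$$

Each $B_p$ acts on at most $2\log_2(\ell+1)+1$ qubits, so it has $O(\ell^4)$ Pauli terms.

Change the bath basis by $\sum_j|j\rangle\langle j|_{\rm clock}\,g_j\cdots g_1$. This fixes the initial state, removes the $g_j$ from the hopping terms, and turns $nB_n$ into a projector $\Pi_x$. Dropping this last term gives a null model independent of $x$, which we include in the family.

Under the null model the counter stays at zero, and there the projectors $\Pi_x$ are mutually orthogonal. As in the analog search bound [27], Duhamel's formula and the Cauchy–Schwarz inequality give

$$
\mathbb E_x\|\psi_x-\psi_\varnothing\|\le t\,2^{-\ell/2}/n .
$$

An experimenter who knows $x$ can isolate the terms one at a time, each for time $\pi n/2$. This writes $x$ into the data, advances the clock to $\ell$, and turns system qubit $n$ from $|+\rangle$ to $|-\rangle$. In the null model that qubit stays in $|+\rangle$. Hence $d_T=1$ for $T=2n^2$, and $t\ge n2^{\ell/2}/3\ge\sqrt D/3$. ∎

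## VI. Outlook

For fixed $D\ge2$, $s\ge2$ and accuracy $\epsilon\le1/3$, the worst-case evolution time for identifying a hidden closed bath is $T^2$ up to logarithmic factors. We have not optimized the polynomial in $D$, $s$ and $1/\epsilon$, and its degree is large. It is open whether the same scaling holds with a bounded pulse rate or without resets. The proof of Theorem 2 uses forward evolution in an essential way, and access to $e^{+iHt}$ may restore linear scaling. It would also be useful to know which physical conditions on a spin bath exclude the obstruction of Theorem 3.

## Appendix A: Norms and elementary estimates

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For a random matrix, $\|Z\|_{\rm rms}=(\mathbb E\|Z\|_F^2)^{1/2}$.

Let $A,A'$ be Hermitian. In their eigenbases, $A'Y-YA$ has entries $(\alpha_i'-\alpha_j)Y_{ij}$. If $f$ is $c$-Lipschitz on the union of the spectra, it follows that

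$$
\|f(A')Y-Yf(A)\|_F\le c\,\|A'Y-YA\|_F. \tag{A1}
$$

If both spectra lie in $[-2,2]$, the same calculation gives

$$
\|A'Y-YA\|_F\le3\,\|e^{-iA'}Y-Ye^{-iA}\|_F. \tag{A2}
$$

*Cutting.* If $A$ has dimension $h$, the interval $[\theta,2\theta]$ contains an open interval of length $\theta/(h+1)$ free of eigenvalues. To *cut $A$ at $\theta$* is to take the projector $P$ onto the eigenvalues above that interval. By (A1), $\|[K,P]\|_F\le(h+1)\theta^{-1}\|[K,A]\|_F$ for every $K$.

*Normalizing.* Suppose $c\le Y^\dagger Y\le1/c$. We have $\|[A,Y^\dagger Y]\|_F\le2\|Y\|\|A'Y-YA\|_F$. By (A1), replacing $Y$ by the isometry $Y(Y^\dagger Y)^{-1/2}$ increases $\|A'Y-YA\|_F$ by at most a factor $\mathrm{poly}(1/c)$.

We also use the Powers–Størmer inequality [28]: for $A,A'\ge0$,

$$
\|\sqrt A-\sqrt{A'}\|_F^2\le\|A-A'\|_1. \tag{A3}
$$

**Lemma A.** *Let $(y,J)$ be random, where $y$ is a matrix and $J$ is a linear map from an $h$-dimensional real normed space to matrices. Suppose $\mathbb E\|y\|_F^4\le b$ and $\mathbb E\|Jz\|_F^4\le b$ for all $z$ in the unit ball. Take $\mathrm{poly}(h,b,1/\nu,1/p)$ independent samples, with each $y$ observed within Frobenius error $\nu$. With probability at least $1-p$, least squares over a given closed convex subset of the unit ball minimizes $\|y-Jz\|_{\rm rms}$ on that subset within $4\nu$.*

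*Proof.* Choose an Auerbach basis, that is, a basis of unit vectors in which all coordinates of the unit ball lie in $[-1,1]$. The loss $\|y-Jz\|_F^2$ is a quadratic polynomial with at most $(h+1)^2$ coefficients, each of variance $O(b)$. By Chebyshev's inequality, its empirical and true means differ by at most $\nu^2$ on the whole ball. Their square roots differ by at most $\nu$, and the observation error adds at most $\nu$. Use this comparison at both the empirical and the true minimizer. ∎

## Appendix B: Nearly invariant subspaces from a random walk

A *geometric number with parameter $L\ge2$* equals $t\ge0$ with probability $\lambda^t/L$, where $\lambda=1-1/L$. The next lemma is a matrix analogue of local graph partitioning by personalized PageRank [22].

**Lemma B.** *Let $\Phi(X)=\sum_jK_jXK_j^\dagger$ act in dimension $h$, with $\sum K_j^\dagger K_j\le I$ and $\sum K_jK_j^\dagger\le I$. For a state $\omega$, put $\Sigma=L^{-1}\sum_{t\ge0}\lambda^t\Phi^t(\omega)$. Let $P$ project onto the eigenvalues of $\Sigma$ exceeding $u\ge0$. Then*

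$$
\sum_j\|[K_j,\Sigma]\|_F^2\le2/L, \tag{B1}
$$

$$
\operatorname{tr}\omega(I-P)\le1-\operatorname{tr}P\Sigma\le hu+1-\operatorname{tr}\Sigma. \tag{B2}
$$

*If $\Phi$ preserves the trace, then also $\omega\le h\Sigma$.*

*Proof.* We have $\Sigma=\omega/L+\lambda\Phi(\Sigma)$. The left side of (B1) is at most

$$
2\operatorname{tr}\Sigma(\Sigma-\Phi(\Sigma))\le2\operatorname{tr}\Sigma(\Sigma-\lambda\Phi(\Sigma))=2\operatorname{tr}(\Sigma\omega)/L\le2/L .
$$

Next, $0\le\Phi^\dagger(P)\le I$ and $\operatorname{tr}\Phi^\dagger(P)\le\operatorname{tr}P$. Since $P$ selects the largest eigenvalues of $\Sigma$, this gives $\operatorname{tr}P\Phi(\Sigma)\le\operatorname{tr}P\Sigma$. The equation for $\Sigma$ then yields $\operatorname{tr}P\omega\ge\operatorname{tr}P\Sigma$, which proves (B2).

If $\operatorname{tr}\Sigma=1$, then $\operatorname{tr}\omega(I-P)\le\operatorname{tr}\Sigma(I-P)$ for every $u$. The case $u=0$ shows that $\omega$ is supported within the support of $\Sigma$. Integrating against $du/u^2$ gives $\operatorname{tr}\omega\Sigma^{-1}\le h$, and hence $\omega\le h\Sigma$. ∎

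## Appendix C: The sparsity pattern

We prove Proposition 1 by combining Lemma B with Bell sampling and random isolation, which were used for fully accessible systems in Refs. [5, 6].

Decouple with the group generated by $\lceil\log_2 2s\rceil$ independent uniform Pauli strings. Each $S_p$ survives with probability between $1/(4s)$ and $1/(2s)$, and these events are pairwise independent. So $S_p$ is the only survivor with probability at least $1/(8s)$. Draw $m_0=\lceil8s\ln(40s/\epsilon)\rceil$ such groups. Except with probability $\epsilon/40$, each $p$ is isolated by some group $j(p)$.

In one *step*, we choose a group uniformly, prepare Bell pairs between the system and the ancillas, evolve for time $1/4$, and measure in the Bell basis. The outcome is a Pauli string. The Kraus operators on the bath are $m_0^{-1/2}$ times the Pauli components of the propagators, so they form a unital channel. For group $j(p)$ the outcomes are $I$ and $S_p$, with Kraus operators

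$$
K_p^{\pm}=\frac{U_p^+\pm U_p^-}{2\sqrt{m_0}},\qquad U_p^\pm=e^{-i(B_0\pm B_p)/4}.
$$

A run consists of a geometric number of steps with parameter $L$. Perform $\lceil\kappa^{-1}\ln(40s/\epsilon)\rceil$ runs. For each group, list only the first nonidentity outcome that it ever produces. The list has at most $m_0$ entries.

Call $p$ *faint* if a run contains the outcome $K_p^-$ with probability less than $\kappa$. Except with probability $\epsilon/40$, all unlisted terms are faint.

Apply Lemma B to $\rho$ and the map obtained by deleting $K_p^-$ for every faint $p$. Then $1-\operatorname{tr}\Sigma$ is the probability that a run contains a deleted outcome, so it is at most $s\kappa$. Taking the trace of the equation for $\Sigma$ gives

$$
\lambda\sum_{p\ \rm faint}\operatorname{tr}\big(K_p^-\Sigma K_p^{-\dagger}\big)=(1-\operatorname{tr}\Sigma)/L\le1/L .
$$

Cut $\Sigma$ at $\theta$ to obtain $P$, and put $\delta=1/(\theta\sqrt L)$. By (B1), the retained Kraus operators commute with $P$ within $O_*(\delta)$. Since $\Sigma\ge\theta P$, the deleted ones satisfy $\|K_p^-P\|_F=O(\delta)$.

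In both cases $\|(I-P)U_p^\pm P\|_F=O_*(\delta)$. The two off-diagonal blocks of a unitary have equal Frobenius norm. Hence $[U_p^\pm,P]=O_*(\delta)$, and (A2) gives $[B_0\pm B_p,P]=O_*(\delta)$.

For faint $p$ we also have $U_p^+P-PU_p^-=O_*(\delta)$. By (A2), $(B_0+B_p)P-P(B_0-B_p)=O_*(\delta)$, so $B_pP=O_*(\delta)$. Consequently

$$
HP-PH(G)=O_*(\delta),\qquad [H(G),P]=O_*(\delta).
$$

Let $\psi,\psi'$ be the purified final vectors of an experiment under $H,H(G)$. By (B2), applying $P$ changes the initial vector by at most $\alpha=(2D\theta+s\kappa)^{1/2}$. All controls commute with $P$. Duhamel's formula therefore puts both $\psi$ and $\psi'$ within $\alpha+O_*(T\delta)$ of $P\psi'$.

Choose $\theta,\kappa$ so that $\alpha\le\epsilon/16$. A sufficiently large $L=O_*(T^2)$ then gives $\|\psi-\psi'\|\le\epsilon/4$. ∎

## Appendix D: Coordinates on the bath

We prove Proposition 2.

*Inner products.* Let $\bar\rho$ be the state obtained from $\rho$ after a geometric number of steps $U_0$, with parameter $L_0$. Lemma B gives $\rho\le D\bar\rho$. The defining equation of $\bar\rho$ gives $\|U_0\bar\rho U_0^\dagger-\bar\rho\|_1\le2/L_0$. By (A3), the unit vector $v=\bar\rho^{1/2}\in\mathcal H$ satisfies

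$$
\|\mathcal U_0^jv-v\|_F^2\le2j/L_0 .
$$

For words of equal length, $\langle\mathcal U_{w'}v,\mathcal U_wv\rangle=\operatorname{tr}(\bar\rho\,U_{w'}^\dagger U_w)$. This is measured by (2) after a random wait. For unequal lengths, pad the shorter word on the right with zeros. With $L_0=8\ell_{\max}/\xi^2$, we can thus estimate within $\xi$ the inner products for all words of length at most $\ell_{\max}$. The parameters $\xi$ and $\ell_{\max}$ below do not depend on $v$.

*The subspace.* Let $\mu$ be the uniform mixture of $\mu_1,\mu_2,\mu_4,\dots,\mu_k$. Set

$$
\theta=\frac{\nu^2}{2N},\qquad \gamma=\frac{\theta}{2(N+1)},\qquad L=\frac{2\log_2 2k}{\gamma^2\nu^2}.
$$

Let $\Sigma$ be given by Lemma B on $\mathcal H$, for the state $vv^\dagger$ and the Kraus operators $\sqrt{\mu(w)}\,\mathcal U_w$.

Draw $M$ words $x_i$, each a concatenation of a geometric number of independent $\mu$-words. With probability at least $1-\epsilon/60$, all have length at most $\ell_{\max}-k$, where $\ell_{\max}=k(1+\lceil L\ln(60M/\epsilon)\rceil)$.

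Let $X$ have columns $M^{-1/2}\mathcal U_{x_i}v$. Then $\|X\|\le1$, $\mathbb EXX^\dagger=\Sigma$, and $\mathbb E\|XX^\dagger-\Sigma\|_F^2\le1/M$. Take $M=\lceil60/(\epsilon\xi^2)\rceil$ and measure a Hermitian estimate $\Gamma$ of $X^\dagger X$. Each of the following bounds fails with probability at most $\epsilon/60$:

$$
\|XX^\dagger-\Sigma\|_F\le\xi,\qquad\|\Gamma-X^\dagger X\|_F\le\xi .
$$

Suppose $\xi\le\gamma/4$. By Weyl's inequality, the ordered eigenvalues of $\Gamma$ and $\Sigma$, padded with zeros, differ by at most $2\xi$. In particular, at most $N$ eigenvalues of $\Gamma$ exceed $\theta$. Choose an open interval of length $2\gamma$ in $[\theta,2\theta]$ that avoids them, and let $r$ be the number of eigenvalues above it.

Then $\Sigma$ has no eigenvalue in the middle half of this interval and exactly $r$ above that half. Let $P$ project onto those $r$ eigenvalues. By (B2), $\|(I-P)v\|_F^2\le2N\theta=\nu^2$. By (B1) and (A1),

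$$
\mathbb E_{w\sim\mu_q}\|(I-P)\mathcal U_wP\|_F^2\le\frac{2\log_22k}{L\gamma^2}=\nu^2 .
$$

Thus (3) holds for any isometry onto the range of $P$.

*The basis.* Let $\Theta$ be the diagonal matrix of the top $r$ eigenvalues of $\Gamma$. Let $C$ be the matrix of corresponding orthonormal eigenvectors, multiplied by $\Theta^{-1/2}$. For $V_0=XC$ we have

$$
\|V_0^\dagger V_0-I\|_F\le\xi/\theta,\qquad \|\Sigma V_0-V_0\Theta\|_F\le2\xi/\sqrt\theta .
$$

The eigenvalue separation gives $\|(I-P)V_0\|_F\le2\xi/(\gamma\sqrt\theta)$.

For small $\xi$, the polar part $V$ of $PV_0$ is therefore an isometry with $VV^\dagger=P$ and $\|V-V_0\|_F\le\xi\,\mathrm{poly}(N,1/\nu)$. Finally,

$$
V_0^\dagger\mathcal U_wV_0=C^\dagger(X^\dagger\mathcal U_wX)C
$$

is computed from $M^2$ measurable inner products. A sufficiently small $\xi=1/\mathrm{poly}(N,1/\nu)$ gives error at most $\nu$. ∎

## Appendix E: Doubling the sequence length

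We prove Proposition 3. For a current estimate $\hat U$, let $e_t$ be $\|\mathcal U_wV-V\hat U_w\|_{\rm rms}$ for uniform words of length $t$. Let $\bar e_q$ be the same quantity for $w\sim\mu_q$. The identity

$$
\mathcal U_{ww'}V-V\hat U_{ww'}=\mathcal U_w(\mathcal U_{w'}V-V\hat U_{w'})+(\mathcal U_wV-V\hat U_w)\hat U_{w'}
$$

gives $e_t\le e_u+e_{|t-u|}$ for all $t,u$. Averaging over $0\le u\le q$, and then using subadditivity, yields

$$
e_t\le3\bar e_q\quad(t\le q),\qquad e_t\le6\bar e_q\quad(t\le2q). \tag{E1}
$$

Along a random word, the mean error accumulates linearly and the remainder diffusively. For a tuple $R=(R_a)$ with mean $\bar R$, we accordingly define

$$
\|R\|_q=\sqrt q\,\max_a\|R_a\|_F+q\,\|\bar R\|_F .
$$

The first lemma finds a basis in which the error is small in this norm. It plays the role of the corrector in martingale approximation [24].

**Lemma E1.** *Suppose $e_t\le\eta$ for all $t\le q$, with $\eta$ below a fixed inverse polynomial in $Nm$. Then some isometry $W$ satisfies $\|W-V\|_F=O_*(\eta)$ and $\|R\|_q=O_*(\eta)$, where $R_a=\mathcal U_aW\hat U_a^\dagger-W$.*

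*Proof.* Let $F(X)=m^{-1}\sum_a\mathcal U_aX\hat U_a^\dagger$, so that $\|F^tV-V\|_F\le e_t$. Put $X=q^{-1}\sum_{t<q}F^tV$ and $R_a'=\mathcal U_aX\hat U_a^\dagger-X$. Then $\|X-V\|_F\le\eta$, and $\bar R'=(F^qV-V)/q$ has norm at most $\eta/q$. Also,

$$
\frac1m\sum_a\|R_a'\|_F^2=\frac2q\operatorname{Re}\langle X,V-F^qV\rangle\le\frac2q\Big(\frac{e_q^2}2+\eta^2\Big)\le\frac{3\eta^2}q .
$$

Here we wrote $X=V+(X-V)$ and used $e_q^2=2\operatorname{Re}\langle V,V-F^qV\rangle$. Thus $\|R'\|_q=O_*(\eta)$.

The polar map $\varphi(X)=X(X^\dagger X)^{-1/2}$ commutes with left and right multiplication by unitaries. Its first two derivatives are $O_*(1)$ where all singular values lie in $[1/2,2]$. For $W=\varphi(X)$ we obtain $\|W-V\|_F=O_*(\eta)$ and

$$
R_a=\varphi(X+R_a')-\varphi(X)=d\varphi_X(R_a')+O_*(\eta^2/q).
$$

The real-linear map $d\varphi_X$ does not depend on $a$, so it commutes with averaging. The bound on $\|R\|_q$ follows. ∎

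Let $w_j$ be the prefix of $w$ of length $j$. For anti-Hermitian $E_a$ and $Y$, define

$$
J_w(E,Y)=\sum_{j=1}^{|w|}\hat U_{w_{j-1}}E_{a_j}\hat U_{w_{j-1}}^\dagger+Y-\hat U_wY\hat U_w^\dagger ,
$$

and put $\|(E,Y)\|_q=\|E\|_q+\|Y\|_F$.

**Lemma E2.** *Let $\mathcal U_a$ be any unitaries and $V,W$ any isometries with $\|V-W\|_F\le\eta$ and $\|R\|_q\le\eta$, where $R_a=\mathcal U_aW\hat U_a^\dagger-W$. Let $E_a$ and $Y$ be the anti-Hermitian parts of $W^\dagger R_a$ and $V^\dagger W$. Then $\|(E,Y)\|_q\le2\eta$. For uniform words of each length at most $q$,*

$$
\|V^\dagger\mathcal U_wV\hat U_w^\dagger-I-J_w(E,Y)\|_{\rm rms}=O(\eta^2).
$$

*Proof.* Suppose $C_j$ depends only on $w_{j-1}$ and $\mathbb E\|C_j\|^2\le\alpha^2$. Split $R_{a_j}$ into $\bar R$ and $R_{a_j}-\bar R$. The second part produces orthogonal martingale increments. Therefore

$$
\Big\|\sum_jC_jR_{a_j}\hat U_{w_{j-1}}^\dagger\Big\|_{\rm rms}\le\alpha\|R\|_q. \tag{E2}
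$$

Telescoping gives

$$
\mathcal U_wW\hat U_w^\dagger-W=\sum_j\mathcal U_{w_{j-1}}R_{a_j}\hat U_{w_{j-1}}^\dagger. \tag{E3}
$$

By (E2), $\mathcal U_wW-W\hat U_w$ has rms norm at most $\eta$. So does $W^\dagger\mathcal U_w-\hat U_wW^\dagger$, which has the same Frobenius norm.

Multiply (E3) by $W^\dagger$, and replace $W^\dagger\mathcal U_{w_{j-1}}$ by $\hat U_{w_{j-1}}W^\dagger$. By (E2), this costs at most $\eta^2$. Since $W+R_a$ is an isometry, the Hermitian part of $W^\dagger R_a$ is $-R_a^\dagger R_a/2$. Dropping it costs at most $\eta^2/2$. Hence

$$
W^\dagger\mathcal U_wW\hat U_w^\dagger=I+J_w(E,0)+O(\eta^2).
$$

For $\Delta=V-W$, the same rms bounds give

$$
V^\dagger\mathcal U_wV=W^\dagger\mathcal U_wW+\Delta^\dagger W\hat U_w+\hat U_wW^\dagger\Delta+O(\eta^2).
$$

Finally, $\Delta^\dagger W=Y-\Delta^\dagger\Delta/2$, because $V$ is an isometry. ∎

*Induction.* We maintain $\bar e_q\le10\nu$ for $q=1,2,4,\dots,k$.

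For $q=1$, let $\hat U_a$ be a unitary nearest to the estimate of $V^\dagger\mathcal U_aV$. Put $l_a=\|(I-VV^\dagger)\mathcal U_aV\|_F$. The matrix $V^\dagger\mathcal U_aV$ is within $l_a$ of a unitary, so $\|\mathcal U_aV-V\hat U_a\|_F\le2l_a+2\nu$. By (3), $\bar e_1\le4\nu$.

Suppose $\bar e_{q/2}\le10\nu$. By (E1), Lemma E1 applies with $\eta=60\nu$. Put $y_w=V^\dagger\mathcal U_wV\hat U_w^\dagger-I$. Lemma E2 gives a point $z^*$ with

$$
\|z^*\|_q\le\kappa\nu,\qquad\|y_w-J_w(z^*)\|_{\rm rms}=O_*(\nu^2),
$$

where $\kappa=O_*(1)$ is known. Take $\nu_0$ small enough that $\kappa\nu\le1$.

Fit $z=(E,Y)$ by least squares on the ball $\|z\|_q\le\kappa\nu$, using fresh words from $\mu_q$. For $\|z\|_q\le1$, the matrix $J_w(z)$ is a bounded term plus a martingale with at most $q$ increments of norm at most $2/\sqrt q$. Azuma's inequality, applied entrywise, bounds its fourth moment by $O_*(1)$, independently of $q$. Lemma A, with $p=\epsilon/(40\log_22k)$, gives

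$$
\|y_w-J_w(z)\|_{\rm rms}\le4\nu+O_*(\nu^2).
$$

Update the estimate to

$$
\hat U_a'=e^Ye^{E_a}\hat U_ae^{-Y}.
$$

Apply Lemma E2 again, now to the unitaries $e^{E_a}\hat U_a$ with the isometries $I$ and $e^{-Y}$ in place of $W$ and $V$. Its hypotheses hold with $\eta=2\kappa\nu$. The resulting parameters $(\sinh E_a,\sinh Y)$ differ from $z$ by $O_*(\nu^2)$ in $\|\cdot\|_q$. Together with (E2), this gives $\hat U_w'\hat U_w^\dagger=I+J_w(z)+O_*(\nu^2)$ in rms norm.

Adding the leakage bound (3), the new estimate has $\bar e_q\le5\nu+O_*(\nu^2)\le10\nu$. This closes the induction, and (E1) gives (4).

*Generators.* The eigenphases of $\mathcal U_a$ lie in $[-1/2,1/2]$. By (4), every eigenvalue of $\hat U_a$ is within $30\sqrt m\,\nu$ of one of $\mathcal U_a$. For small $\nu_0$ its phase lies in $[-1,1]$, so the principal logarithm gives $\|A_a\|\le4$. Lemma E1 with $q=k$, followed by (A2), gives (5). ∎

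## Appendix F: The initial state and arbitrary experiments

We prove Proposition 4. Draw a geometric length $t$ with parameter $L$, and two independent uniform words $w,w'$ of that length. Put $X=U_{w'}^\dagger U_w$ and $\hat X=\hat U_{w'}^\dagger\hat U_w$. For a state $\sigma$ on $\mathbb C^r$, let

$$
\zeta(\sigma)^2=\mathbb E\,|\operatorname{tr}\rho X-\operatorname{tr}\sigma\hat X|^2 .
$$

Set $k_0=L\ln(1/\nu)$, so that $t>k$ has probability at most $\nu$.

*A good state exists.* On $\mathcal H$, let $\mathcal M$ be right multiplication by $\bar\rho^{-1/2}\rho\bar\rho^{-1/2}$, with inverses taken on the support. Then $0\le\mathcal M\le D$. The operator $\mathcal X=\mathcal U_{w'}^\dagger\mathcal U_w$ is left multiplication by $X$. It commutes with $\mathcal M$, and

$$
\operatorname{tr}\rho X=\langle v,\mathcal X\mathcal Mv\rangle .
$$

Put $\hat M=V^\dagger\mathcal MV$, $\hat v=V^\dagger v$ and $\beta=\|\mathcal XV-V\hat X\|_F$. Then $\|[\hat M,\hat X]\|_F\le2D\beta$, and (3) gives

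$$
\operatorname{tr}\rho X=\langle\hat v,\hat X\hat M\hat v\rangle+O_*(\nu+\beta).
$$

Applying (A3) to $\hat M$ and $\hat X^\dagger\hat M\hat X$ shows that $[\hat M^{1/2},\hat X]=O_*(\sqrt\beta)$. Since $\beta\le2\sqrt r$, the vector $u=\hat M^{1/2}\hat v$ satisfies

$$
\|u\|^2=1+O_*(\nu),\qquad\langle u,\hat Xu\rangle=\operatorname{tr}\rho X+O_*(\nu+\sqrt\beta).
$$

For each $t\le k$, (4) gives $\mathbb E\beta\le60\nu$. Normalizing $u$ therefore produces a state with $\zeta=O_*(\sqrt\nu)$. By Lemma A, least squares over density matrices, with data from (2), finds a state $\sigma$ with $\zeta(\sigma)=O_*(\sqrt\nu)$.

*From random experiments to all experiments.* Work on the direct sum of the two baths, of dimension $h\le2N$. Put $F_a=G_a\oplus A_a$ and $Z=\rho\oplus(-\sigma)$. The maps

$$
\mathcal V_{ab}(Y)=e^{iF_b/4}Ye^{-iF_a/4}
$$

are unitary on the space of $h\times h$ matrices. A product of $t$ uniformly chosen maps sends $I$ to $X\oplus\hat X$.

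Apply Lemma B to the Kraus operators $\mathcal V_{ab}/m$ and the unit vector $I/\sqrt h$. Then $\langle Z,\Sigma Z\rangle=\zeta^2/h$. Cutting $\Sigma$ at $\theta$ gives an orthogonal projector $\mathcal P$ on the matrix space. With $\delta=1/(\theta\sqrt L)$, it satisfies

$$
\|\mathcal PZ\|_F\le\zeta/\sqrt\theta,\qquad\|\mathcal PI-I\|_F=O_*(\sqrt\theta),\qquad[\mathcal P,\mathcal V_{ab}]=O_*(\delta).
$$

By (A2), $\mathcal P$ commutes within $O_*(\delta)$ with each map $Y\mapsto F_bY-YF_a$. Taking differences, the same holds for the commutator with $F_0$, and for left and right multiplication by $F_a-F_0$.

Expansion in matrix units shows that a linear map on $h\times h$ matrices with Frobenius-induced norm $c$ has completely bounded norm at most $h^4c$. Hence, with any memory attached, $\mathrm{id}\otimes\mathcal P$ commutes with $[H(F),\,\cdot\,]$ within $O_*(\delta)$, in the norm induced by the operator norm.

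Propagate the final effect of an experiment backward in time, and take its expectation in the initial state of the system and memory. This leaves a bath operator $0\le Y\le I$. The two outcome probabilities differ by $\operatorname{tr}ZY$.

Every map in this propagation contracts the operator norm. The controls commute exactly with $\mathrm{id}\otimes\mathcal P$. By Duhamel's formula, evolution for time $t'$ commutes with it within $O_*(t'\delta)$. The final effect is the identity on the bath, so $\|\mathcal PY-Y\|=O_*(\sqrt\theta+T\delta)$. It follows that

$$
|\operatorname{tr}ZY|=O_*\Big(\sqrt\theta+\frac{T}{\theta\sqrt L}+\frac{\zeta}{\sqrt\theta}\Big).
$$

Choose $\theta$, then $L=O_*(T^2)$, and then $\nu$, so that each contribution is at most $\epsilon/12$. ∎

## Appendix G: Reduction to the true dimension

We prove Proposition 5. Removing redundant levels one at a time could multiply the error at every step. We use a single splitting and a single pruning, so that the errors only add. Approximate commutants are a standard tool for numerical block diagonalization [26], and our splitting uses purification along quantum trajectories [25].

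For Hermitian tuples $A,A'$, a *simulation of $A$ by $A'$ with error $u$* is a finite family of maps $Y_x$ and real shifts $\omega_x$ such that $\sum_xY_x^\dagger Y_x=I$ and, for each $a$, the stacked operator

$$
(A_a'Y_x-Y_xA_a-\omega_xY_x)_x
$$

has norm at most $u$. Errors add when simulations are composed.

The stacked $Y_x$ form an isometry into copies of the second bath, and an energy shift of one copy is unobservable. Duhamel's formula therefore gives

$$
d_T\Big((H(A),\sigma),\big(H(A'),\textstyle\sum_xY_x\sigma Y_x^\dagger\big)\Big)\le2mTu. \tag{G1}
$$

Let $\beta\in(0,1/2)$ be a parameter. Call a quantity *small* if it is $O_*(\beta^{-c}k^{-1/2})$ for an absolute constant $c$. Constants in $O_*$ do not depend on $\beta$.

The *defect* of a map $Y$ at shift $\omega$ is $(\sum_a\|A_a'Y-YA_a-\omega Y\|_F^2)^{1/2}$. Its square is a quadratic form. Given a small bound $u$, the *test space* is the span of the eigenvectors of this form with eigenvalue at most $(u/\beta)^2$. Every map of defect at most $u$ lies within $\beta$ of the test space, and every unit vector in the test space has small defect.

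Let $|e\rangle$ run over an eigenbasis of $G_0$, with energies $E_e$, and define $W_ez=(Wz)|e\rangle$. By (5), the $W_e$, with shifts $E_e$, form a simulation of $A$ by $G$ with small error. The algorithm does not know these maps.

*Splitting.* Each $W_e^\dagger W_e$ has small defect as a map from $A$ to itself at shift zero. Compute an orthonormal basis $Z_1,\dots,Z_h$ of the corresponding test space within the Hermitian matrices.

Consider the measurement that chooses $i$ uniformly and applies the Kraus operators $[(I\pm Z_i/2)/2]^{1/2}$. By (A1), it is a simulation of $A$ by itself with small error.

On a state $\chi$, put $z_i=\operatorname{tr}\chi Z_i$. The two possible outputs have the same spectra as

$$
\frac{\chi^{1/2}(I\pm Z_i/2)\chi^{1/2}}{1\pm z_i/2}.
$$

These matrices average to $\chi$. The expected increase in purity is therefore their variance, which is at least $\frac14\|\chi^{1/2}(Z_i-z_i)\chi^{1/2}\|_F^2$.

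Start from $I/r$ and classically simulate a number of these measurements chosen uniformly from $\{0,\dots,\lceil\beta^{-2}\rceil-1\}$. Let $x$ denote the full record, $K_x$ its Kraus operator, $p_x$ its probability and $\chi_x$ the final state. Purity cannot exceed one, so

$$
\mathbb E\sum_i\|\chi_x^{1/2}(Z_i-\operatorname{tr}\chi_xZ_i)\chi_x^{1/2}\|_F^2\le4h\beta^2. \tag{G2}
$$

The $K_x$ still form a simulation with small error. Thus $Y_x=K_x/\sqrt{p_x}$ has small rms defect. It also satisfies $\mathbb EY_x^\dagger Y_x=I$ and $Y_xY_x^\dagger=r\chi_x$.

Draw $M=O(r^2/\epsilon)$ records and relabel them $1,\dots,M$. By the inequalities of Chebyshev and Markov, the following hold with high probability:

- $M^{-1}\sum_xY_x^\dagger Y_x\ge3/4$;
- every $Y_x$ has small defect;
- the sum in (G2) is $O_*(\beta^2)$ for every $x$.

Cut $Y_xY_x^\dagger$ at $1/8$ to obtain $P_x$. Its commutators with the $A_a$ are small. Let $A^x$ be the compression of $A$ to its range. Since $M^{-1}\sum_xY_x^\dagger P_xY_x\ge1/2$, normalizing the stacked maps $P_xY_x/\sqrt M$ gives a simulation of $A$ by $\bigoplus_xA^x$ with small error.

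On the range of $P_x$ we have $\chi_x\ge1/(8r)$. So the compression of each $Z_i$, and hence of each $W_e^\dagger W_e$, is within $O_*(\beta)$ of a scalar. The normalized traces of the latter compressions sum to one. Choose $e(x)$ for which this normalized trace $c_x$ is at least $1/D$, and put $\iota_x=c_x^{-1/2}W_{e(x)}P_x$. On the range of $P_x$,

$$
\iota_x^\dagger\iota_x=I+O_*(\beta),\qquad G_a\iota_x-\iota_x(A_a^x+E_{e(x)})\ \text{ is small}. \tag{G3}
$$

Each piece therefore fits inside one copy of the true bath.

*Pruning.* For $y<x$, (G3) shows that the overlap $\iota_y^\dagger\iota_x$ has small defect from $A^x$ to $A^y$, at shift $E_{e(x)}-E_{e(y)}$. Replace this shift by the nearest eigenvalue of $Y\mapsto A_0^yY-YA_0^x$. Each residual changes by at most the norm of the $a=0$ residual, so the defect stays small. There are at most $r^2$ such eigenvalues, and they are known.

Let $\mathcal Y_x$ collect orthonormal bases of the test spaces for all $y<x$ and all these shifts. It has $O_*(1)$ elements. The operator

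$$
C_x=\sum_{Y\in\mathcal Y_x}Y^\dagger Y
$$

has small commutators with the $A_a^x$. Cut it at $\beta^2$, and let $Q_x$ be the complementary projector, onto the low eigenvalues. Let $\hat G^x$ be the compression of $A^x$ to the range of $Q_x$, and set $\hat G=\bigoplus_x\hat G^x$.

Every $Y\in\mathcal Y_x$ satisfies $\|YQ_x\|\le\sqrt2\beta$. Each overlap lies within $\beta$ of one of the test spaces, so $\iota_y^\dagger\iota_xQ_x=O_*(\beta)$ for $y<x$. Let $\tilde\iota$ be the map into $\mathbb C^{D_0}$ that equals $\iota_x$ on the range of $Q_x$. Then

$$
\tilde\iota^\dagger\tilde\iota=I+O_*(\beta).
$$

Fix $\beta$, with $1/\beta=O_*(1)$, so that this error is at most $1/2$. Then $\tilde\iota$ is injective, and $\hat G$ has dimension at most $D_0$. Every small quantity is now $O_*(k^{-1/2})$. Normalizing $\tilde\iota$ and using (G3) gives the isometry $\iota$ of Proposition 5, with $\Lambda=\bigoplus_xE_{e(x)}Q_x$.

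*Transport of the state.* The family consisting of $Q_x$ and $\mathcal Y_x$ has Gram operator $Q_x+C_x\ge\beta^2$. Normalizing it gives a simulation of $A^x$ by $\hat G^x\oplus\bigoplus_{y<x}A^y$ with small error.

Apply these simulations for $x=M,M-1,\dots,1$, each time leaving the other summands unchanged. Together with the splitting, they simulate $A$ by $\hat G$ with error $O_*(k^{-1/2})$. Applying the associated channels to $\sigma$, one after another, computes $\hat\rho$ in polynomial time. Equation (G1) completes the proof. ∎

## References

[1] A. Shabani, M. Mohseni, S. Lloyd, R. L. Kosut and H. Rabitz, *Efficient estimation of nearly sparse many-body quantum Hamiltonians*, arXiv:1002.1330.

[2] F. A. Pollock *et al.*, Phys. Rev. A **97**, 012127 (2018).

[3] H.-Y. Huang, Y. Tong, D. Fang and Y. Su, Phys. Rev. Lett. **130**, 200403 (2023).

[4] M. Ma, S. T. Flammia, J. Preskill and Y. Tong, arXiv:2410.18928.

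[5] H.-Y. Hu *et al.*, arXiv:2502.11900.

[6] A. Abbas *et al.*, *Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances*, preprint (2025).

[7] D. Burgarth and K. Yuasa, Phys. Rev. Lett. **108**, 080502 (2012).

[8] A. Sone and P. Cappellaro, Phys. Rev. A **95**, 022335 (2017).

[9] M. Guţă and J. Kiukas, Commun. Math. Phys. **335**, 1397 (2015).

[10] S. Chen, J. Cotler and H.-Y. Huang, arXiv:2510.08499.

[11] S. Liu *et al.*, arXiv:2610.02157.

[12] S. Matsuura, Y. Kawamura, J. Salfi and S. Iso, arXiv:2610.00537.

[13] J. A. Montañà-López, A. Elben, J. Choi and R. Trivedi, arXiv:2511.16772.

[14] I. A. Luchnikov, S. V. Vintskevich, D. A. Grigoriev and S. N. Filippov, arXiv:1902.07019.

[15] C. Guo, arXiv:2205.06521.

[16] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé and A. Winter, arXiv:2312.07516.

[17] E. Tang and J. Wright, *Amplitude amplification and estimation require inverses*, preprint (2025).

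[18] F. Escudero Gutiérrez, J. Lee and S. Zur, arXiv:2610.03205.

[19] R. R. Allen, F. Machado, I. L. Chuang, H.-Y. Huang and S. Choi, *Quantum computing enhanced sensing*, preprint (2025).

[20] G. Gutoski, J. Math. Phys. **53**, 032202 (2012).

[21] L. Viola and E. Knill, Phys. Rev. Lett. **94**, 060502 (2005).

[22] R. Andersen, F. Chung and K. Lang, *Local graph partitioning using PageRank vectors*, FOCS (2006).

[23] E. Nielsen *et al.*, Quantum **5**, 557 (2021).

[24] C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986).

[25] H. Maassen and B. Kümmerer, *Purification of quantum trajectories*, IMS Lecture Notes Monogr. Ser. **48**, 252 (2006).

[26] T. Maehara and K. Murota, SIAM J. Matrix Anal. Appl. **32**, 605 (2011).

[27] E. Farhi and S. Gutmann, Phys. Rev. A **57**, 2403 (1998).

[28] R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).
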